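# Comparing the optimal two-cluster K-means rule with the Bayes rule under elongation: Multivariate homoscedastic case

Claude

*Autonomous unpublished manuscript*

**Keywords:** Clustering; K-means algorithm; Mixture model; Elongation; Mixing proportion; Misclassification rate; Principal points

## Abstract

For two bivariate normal clusters with a common covariance matrix, Qiu (2010) showed that elongation turns the K-means line and the Bayes line in opposite directions. We extend and sharpen this result for the globally optimal population K-means rule with $K=2$, keeping the principal axes fixed. When the line of means is oblique to a unique longest axis, stretching that axis turns the K-means boundary and Fisher's discriminant in opposite directions. This holds in every dimension, for all mixing proportions, and for homoscedastic elliptical components with collinear means, positive density and finite variance. For two bivariate normal components, greater elongation produces opposite rotation for all oblique mean differences if and only if the short axis does not shrink. If the proportions satisfy $\eta_1\eta_2\ge1/6$, we determine all changes of the two variances that always turn the K-means normal toward the long axis. Under the same restriction, for two normal components separated along a principal axis in any dimension, we find the exact variance at which K-means stops separating them. The constant $1/6$ is sharp in both results, and the second proves a conjecture of Chakravarti, Balakrishnan and Wasserman.

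## 1. Introduction

The K-means algorithm (MacQueen, 1967) and the normal mixture model (MM) method (Day, 1969) treat the shape of a cluster differently. The MM method estimates the covariance matrix and targets the Bayes rule. K-means uses Euclidean distance whatever the covariance matrix may be, so it can cut across long clusters instead of separating them.

Qiu and Tamhane (2007) compared the two methods for univariate data. Qiu (2010) considered two bivariate normal components with common principal standard deviations $\sigma_1<\sigma_2$. He showed that both rules are linear and that their slopes move in opposite directions as the elongation $\varsigma=\sigma_2/\sigma_1$ grows.

Optimal population centers are also known as principal points (Flury, 1990). Tarpey et al. (1995) studied them for a single elliptical distribution. Yamamoto and Shinozaki (2000a,b) treated symmetric univariate mixtures and mixtures of spherical components. More recently, Serov et al. (2026) computed the population error of the K-means centers in a symmetric two-component model. Chen and Zhang (2021) and Davis et al. (2021) analyzed procedures that adapt to the covariance matrix.

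The closest later result on ordinary K-means with elongated components is Theorem 3 of Chakravarti et al. (2019). It assumes two equally weighted normal components separated along a principal axis, and it constrains the two centers to be symmetric. It gives one sufficient condition for a split along the means and another for a split along a noise axis, with a gap between them. The authors conjectured that the symmetry constraint can be dropped.

We study the unconstrained global optimum of the population criterion with $K=2$ and fixed principal axes.

* Theorem 1 extends opposite rotation to any dimension, any mixing proportions and any number of homoscedastic elliptical components with positive density and finite variance. The means must lie on a line oblique to a unique longest axis.
* Theorem 2 gives necessary and sufficient conditions for two bivariate normal components. The value of $\varsigma$ does not settle the matter. If $\varsigma$ grows while $\sigma_1$ shrinks, then for some means the two lines turn the *same* way.
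* Theorem 3 proves the conjecture, closes the gap, and extends the conclusion to all proportions with $\eta_1\eta_2\ge1/6$. It also shows that the conclusion fails for all other proportions.

Section 2 sets up the model. Section 3 describes the two rules. Section 4 studies their dependence on elongation, and Section 5 compares misclassification rates. Section 6 is a discussion. One inequality is proved in the Appendix.

## 2. Homoscedastic multivariate mixture model

Let $d\ge2$ and
$$X=\mu+L\delta+\Sigma^{1/2}Z\in\mathbb R^d. \tag{2.1}$$
Here $L$ is a nonconstant real random variable with finite variance. The vector $Z$ is independent of $L$ and spherically symmetric, with identity covariance matrix and an everywhere positive density. The matrix $\Sigma$ is positive definite. After an orthogonal change of coordinates, $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ and all $\delta_i\ge0$.

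The *normal model* is the special case in which $Z$ is normal and $L=1,-1$ with probabilities
$$\eta_1=\frac{1+\varepsilon}2,\qquad \eta_2=\frac{1-\varepsilon}2,\qquad 0\le\varepsilon<1.$$
Put $b=1-\varepsilon^2=4\eta_1\eta_2$. Then $\eta_1\eta_2\ge1/6$ is equivalent to $\varepsilon^2\le1/3$.

Except in Section 4.3, the multivariate results assume the oblique configuration
$$\sigma_1\le\dots\le\sigma_{d-1}<\sigma_d,\qquad \delta_d>0,\qquad \delta_i>0\ \text{ for some } i<d. \tag{2.2}$$
The *elongations* are $\varsigma_i=\sigma_d/\sigma_i$. A hyperplane with normal $u$ has *slopes* $\beta_i=u_i/u_d$, so that its equation is $x_d=\text{const}-\sum_{i<d}\beta_ix_i$. Small slopes mean that it cuts across the long axis.

## 3. The two classification rules

In the normal model the Bayes boundary is a hyperplane with normal $\Sigma^{-1}\delta$. Its slopes are
$$\beta_i^B=\varsigma_i^2\,\delta_i/\delta_d .$$
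In the general model $\Sigma^{-1}\delta$ is Fisher's discriminant direction, and we keep the notation $\beta_i^B$.

### 3.1. The K-means rule

For an event $A$ with $0<P(A)<1$, let $\xi_A$ be its indicator standardized to mean 0 and variance 1. Representing $A$ and $A^c$ by their conditional means gives expected squared distance
$$\operatorname{tr}\operatorname{Cov}(X)-|E\xi_AX|^2.$$
A *K-means rule* is a global minimizer. One exists (Graf and Luschgy, 2000, Theorem 4.12). We do not assume uniqueness, and our statements apply to every choice of minimizer.

We may allow $A$ to depend on $(L,Z)$. Reassigning points to the nearer mean shows that an optimal $A$ is, up to a null set, a half-space in $X$ with normal $E\xi_AX$.

For $h\ge0$ and $H=h^2$ define
$$f(H)=\max_A\{E\xi_A(hL+Z_1)\}^2 .$$
This function is positive, and it is continuous because $\sqrt f$ is Lipschitz in $h$. For a unit vector $u$ put $\omega(u)=(u^\top\Sigma u)^{1/2}$ and $h(u)=u^\top\delta/\omega(u)$. Interchanging two maxima gives
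$$\max_A|E\xi_AX|^2=\max_{|u|=1}\omega(u)^2f(h(u)^2). \tag{3.1}$$

The unit normal $u$ of a K-means rule attains the right side. Orient it so that $h=h(u)\ge0$. We call $h$ the *separation* of the rule. With $v=\Sigma^{1/2}u/\omega$, the rule is $A=\{hL+v^\top Z>c\}$, where $c$ is an optimal cut for $hL+Z_1$. Set
$$x=E\xi_AL,\qquad y=E\xi_A\,v^\top Z .$$
We have $y>0$, since $E[Z_1;Z_1>t]>0$ for all $t$. If $h=0$ then $x=0$. If $h>0$ then $x>0$, since $P(A\mid L)$ is strictly increasing in $L$, and we put $\kappa=x/(hy)$.

By the definition of $f$,
$$f(r^2)\ge(rx+y)^2\quad\text{for } r\ge0,\text{ with equality at } r=h. \tag{3.2}$$
Hence optimal cuts at separations $h$ and $\tilde h$ satisfy $hx+y\ge h\tilde x+\tilde y$ and $\tilde h\tilde x+\tilde y\ge\tilde hx+y$. It follows that
$$\tilde h<h\quad\Longrightarrow\quad \tilde x\le x\ \text{ and }\ \tilde y\ge y. \tag{3.3}$$

The next proposition gives equations of the type familiar from quadratic optimization on a sphere (Forsythe and Golub, 1965).

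**Proposition 1.** *Under (2.1) and (2.2), every K-means rule has $h>0$ and $u\propto(\lambda I-\Sigma)^{-1}\delta$ for some $\lambda>\sigma_d^2$. Moreover,*
$$\beta_i^K=\frac{\delta_i}{\delta_d}\,\frac{\lambda-\sigma_d^2}{\lambda-\sigma_i^2},\qquad
\frac1\kappa=\sum_i\frac{\delta_i^2}{\lambda-\sigma_i^2},\qquad
\frac{y^2}{x^2}=\sum_i\frac{\sigma_i^2\delta_i^2}{(\lambda-\sigma_i^2)^2}. \tag{3.4}$$

**Proof.** By spherical symmetry, $m:=E\xi_AX=x\delta+y\Sigma^{1/2}v$. Replacing $v$ in the definition of $A$ by another unit vector does not change $x$ or $y$. So $v$ maximizes $|x\delta+y\Sigma^{1/2}v|$.

If $h=0$, this forces $v=\pm e_d$ and thus $u=\pm e_d$. That contradicts $u^\top\delta=0$. Hence $h>0$ and $x>0$. Also $v_d\ge0$, since otherwise changing its sign would increase $|m|$. Therefore $m_d>0$.

The identity $m=|m|u$ now reads
$$(\lambda I-\Sigma)u=(x\omega/y)\,\delta,\qquad \lambda=|m|\omega/y .$$
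Its last coordinate gives $\lambda>\sigma_d^2$. Solving for $u$ and substituting in $u^\top\delta=h\omega$ and $u^\top\Sigma u=\omega^2$ gives (3.4). ∎

### 3.2. Optimal cuts in the normal model

This subsection assumes the normal model. Let $Y=hL+Z_1$ and $G(t)=E|t+Z_1|$, so that $G'=2\Phi-1$ and $G''=2\phi$. Define
$$D=E|Y-c|=\eta_1G(h-c)+\eta_2G(h+c),\qquad \Psi(h,c)=D^2-(\varepsilon h-c)^2 .$$
Put $k=hc$ and
$$C=\cosh k+\varepsilon\sinh k,\qquad T=\frac{\sinh k+\varepsilon\cosh k}{C},\qquad J=\int_0^1e^{H(1-r^2)/2}\cosh(kr)\,dr .$$
With subscripts denoting partial derivatives, let
$$S=-D_c=E\operatorname{sgn}(Y-c),\qquad U=D_h=E[L\operatorname{sgn}(Y-c)],$$
$$M=D_{hh}=D_{cc}=E[Z_1\operatorname{sgn}(Y-c)],\qquad N=U-\varepsilon S .$$
Direct calculation gives $D_{hc}=-MT$, $D=hU-cS+M$, and
$$M=2\phi(c)e^{-H/2}C,\qquad N=b\int_{-h}^h\phi(t-c)\,dt=2bh\,\phi(c)e^{-H/2}J .$$

**Proposition 2.** *For $h>0$ we have $f(H)=\max_c\Psi(h,c)$, and the maximizers are the optimal cuts. Each satisfies*
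$$\varepsilon h-c=SD,\qquad R:=\frac{DM}{1-S^2}\le1,\qquad \kappa=\frac{N}{hM}=\frac{bJ}{C},\qquad 0\le c\le\varepsilon h. \tag{3.5}$$
*Also $S\ge0$, with strict inequality if $\varepsilon>0$.*

**Proof.** Let $\zeta$ be a $\pm1$ variable with mean $s\in(-1,1)$, and let $j=\varepsilon h-c$. Then
$$\{E\zeta(Y-c)\}^2-j^2=\{\operatorname{Cov}(\zeta,Y)+sj\}^2-j^2 .$$
The maximum over $c$ is $\operatorname{Cov}(\zeta,Y)^2/(1-s^2)$. The maximum over $\zeta$ is $\Psi(h,c)$, attained only at $\zeta=\pm\operatorname{sgn}(Y-c)$. This proves the first assertion.

The conditions $\Psi_c=0$ and $\Psi_{cc}\le0$ are the first two relations in (3.5). The third follows from $(x,y)=(N,M)/\sqrt{1-S^2}$.

The function $\chi(t)=G(t)^2-t^2=4E(Z_1+t)_+\,E(Z_1-t)_+$ is even, log-concave, analytic and nonconstant. So it is strictly decreasing in $|t|$. Since
$$\Psi(h,c)-\Psi(h,-c)=\varepsilon\{\chi(h-c)-\chi(h+c)\},$$
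every maximizer is nonnegative when $\varepsilon>0$. When $\varepsilon=0$ we may assume $c\ge0$ by symmetry.

Let $\theta=hc+\operatorname{artanh}\varepsilon$. If $\theta=0$, then $c=\varepsilon=S=0$. Suppose $\theta>0$. The density $g(t)$ of $Y-c$ is proportional to $e^{-t^2/2-ct}\cosh(ht+\theta)$. Hence $\log\{g(t)/g(-t)\}$ vanishes at 0 and is strictly concave for $t>0$.

Compare the densities of $|Y-c|$ given $Y>c$ and given $Y<c$. If $S\le0$, their log ratio is strictly concave and nonnegative at 0. The densities then cross exactly once, so their means differ. But the means are equal, because $c$ is the midpoint of the two cluster means. Thus $S>0$ and $c=\varepsilon h-SD<\varepsilon h$. ∎

For $\varepsilon=0$ this recovers the symmetric cut $c=0$ of Yamamoto and Shinozaki (2000a).

**Proposition 3.** *As $H\to0$,*
$$f(H)=\frac2\pi\Big\{1+bH+\frac{b(1-3\varepsilon^2)}6H^2+O(H^3)\Big\},\qquad
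\kappa=b\Big\{1+\frac{1-3\varepsilon^2}3H+O(H^2)\Big\}.$$
*As $H\to\infty$, $\log\kappa\sim H/2$.*

**Proof.** We have $G(t)=\sqrt{2/\pi}\,\{1+t^2/2-t^4/24+O(t^6)\}$. For small $h$ this gives $SD=(2/\pi)(\varepsilon h-c)+O(h^3)$, so $c=\varepsilon h+O(h^3)$ by (3.5). Hence
$$E(hL-c)^2=bH+O(H^3),\qquad E(hL-c)^4=b(1+3\varepsilon^2)H^2+O(H^3).$$
Substituting in $D=EG(hL-c)$ gives the expansion of $f$. The expansion of $\kappa$ follows from $J=1+H/3+O(H^2)$ and $C=1+\varepsilon^2H+O(H^2)$.

For large $h$ we have $h-c\ge(1-\varepsilon)h\to\infty$. So $S=\varepsilon+o(1)$ and $D=h-\varepsilon c+o(1)$. Now (3.5) gives $c=o(h)$, that is, $k=o(H)$. Therefore $\log C=o(H)$ and $\log J\sim H/2$. ∎

The coefficient of $H^2$ in $f$ changes sign at $\eta_1\eta_2=1/6$. This is the proportion at which the excess kurtosis of the mixture vanishes, well known in projection pursuit (Peña and Prieto, 2001). The next proposition shows that this local condition decides convexity on the whole half-line.

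**Proposition 4.** *The function $f$ is strictly convex on $[0,\infty)$ if and only if $\eta_1\eta_2\ge1/6$. In that case $\kappa$ is strictly increasing in $h$.*

**Proof.** Necessity follows from Proposition 3. Sufficiency is proved in the Appendix.

Suppose $f$ is strictly convex. By (3.2), $x(hx+y)/h$ is the slope of a supporting line of $f$ at $H$, and the intercept of that line is $y(hx+y)$. Both are positive. The slope strictly increases with $H$, the intercept strictly decreases, and their ratio is $\kappa$. ∎

## 4. Classification rules as functions of elongation

### 4.1. Opposite rotation in any dimension

Fix $\delta$ and the laws of $L$ and $Z$. We compare two diagonal matrices $\Sigma\ne\tilde\Sigma$, both satisfying (2.2). A tilde marks quantities belonging to $\tilde\Sigma$. Write $\Delta=\tilde\Sigma-\Sigma=\operatorname{diag}(\Delta_1,\dots,\Delta_d)$.

**Theorem 1.** *In model (2.1), suppose that*
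$$0\le\Delta_1\le\dots\le\Delta_d. \tag{4.1}$$
*Let $i<d$ be any index with $\delta_i>0$.*

*(a) The separation strictly decreases: $\tilde h<h$.*

*(b) If $\tilde\varsigma_j\ge\varsigma_j$ for all $j<d$, then*
$$0<\tilde\beta_i^K<\beta_i^K<\delta_i/\delta_d<\beta_i^B\le\tilde\beta_i^B .$$
*The last inequality is strict when $\tilde\varsigma_i>\varsigma_i$.*

*(c) In the normal model with $\eta_1\eta_2\ge1/6$, the inequality $\tilde\beta_i^K<\beta_i^K$ holds without any condition on the elongations.*

The hypotheses of (b) hold whenever $1\le\tilde\sigma_1/\sigma_1\le\dots\le\tilde\sigma_d/\sigma_d$. In particular, they hold when only the long axis is stretched.

The proof uses the decreasing-differences argument of monotone comparative statics (Topkis, 1978). We index the candidate normals by their separation, so that the function $f$ cancels from the comparison.

**Proof.** (a) Let $\Sigma_t=\Sigma+t\Delta$ for $0\le t\le1$, with diagonal entries $\sigma_i^2(t)$. For $\lambda>\sigma_d^2(t)$, let $u$ be the unit vector along $(\lambda I-\Sigma_t)^{-1}\delta$ and let $r=u^\top\delta/(u^\top\Sigma_tu)^{1/2}$. With $a_j=\delta^\top(\lambda I-\Sigma_t)^{-j}\delta$,
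$$r^2=\frac{a_1^2}{\lambda a_2-a_1},\qquad \frac{\partial\log r}{\partial\lambda}=\frac{\lambda(a_1a_3-a_2^2)}{a_1(\lambda a_2-a_1)}>0 .$$
The inequality is Cauchy–Schwarz, and it is strict because $\delta$ is not an eigenvector of $\Sigma_t$. Hence $\lambda$ and $u$ are smooth functions of $(r,t)$ for
$$r\in\mathcal I_t=\Big(\frac{\delta_d}{\sigma_d(t)},\ \frac{|\delta|^2}{(\delta^\top\Sigma_t\delta)^{1/2}}\Big).$$
Both endpoints decrease with $t$.

Let $\Lambda(r,t)=\log(u^\top\Sigma_tu)$ and $w=u/(u^\top\Sigma_tu)^{1/2}$. Then $\Lambda=-\log|w|^2$, $w^\top\delta=r$ and $w^\top\Sigma_tw=1$. Differentiating in $t$ at fixed $r$ gives $\dot w^\top\delta=0$ and $2\dot w^\top\Sigma_tw=-w^\top\Delta w$. Since $(\lambda I-\Sigma_t)w$ is parallel to $\delta$, we get $2\lambda\,\dot w^\top w=-w^\top\Delta w$. Thus
$$\frac{\partial\Lambda}{\partial t}=\frac{u^\top\Delta u}{\lambda}.$$

The numerator is positive. Its derivative in $\lambda$ is $-2$ times the covariance of $\Delta_j$ and $1/(\lambda-\sigma_j^2(t))$ under the weights $u_j^2$. Both sequences are nondecreasing in $j$, so this covariance is nonnegative. Consequently $\partial^2\Lambda/\partial r\,\partial t<0$.

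Suppose that $\tilde h\ge h$. By Proposition 1, $h\in\mathcal I_0$ and $\tilde h\in\mathcal I_1$. So $[h,\tilde h]\subset\mathcal I_t$ for every $t$, and $F(r)=\Lambda(r,1)-\Lambda(r,0)$ has $F'<0$ on $[h,\tilde h]$.

By (3.1), $h$ and $\tilde h$ maximize $\Lambda(r,t)+\log f(r^2)$ over $\mathcal I_t$ for $t=0$ and $t=1$, respectively. Adding the two optimality inequalities gives $F(\tilde h)\ge F(h)$, and hence $\tilde h=h$. But then (3.2) shows that both smooth functions
$$\Lambda(r,t)+2\log(rx+y),\qquad t=0,1,$$
are maximized at $r=h$. This gives $F'(h)=0$, a contradiction.

(b) Put $\ell=\lambda/\sigma_d^2$ and $r_j=\sigma_j^2/\sigma_d^2$. By (3.4),
$$\sigma_d^2\,\frac{y^2}{x^2}=\sum_j\frac{r_j\delta_j^2}{(\ell-r_j)^2},\qquad \beta_i^K=\frac{\delta_i}{\delta_d}\,\frac{\ell-1}{\ell-r_i}.$$
On passing to $\tilde\Sigma$, the left side of the first equation strictly increases, by (a), (3.3) and $\Delta_d>0$. The right side increases in each $r_j$ and decreases in $\ell$. Since $\tilde r_j\le r_j$, we must have $\tilde\ell<\ell$.

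The ratio $(\ell-1)/(\ell-r_i)$ lies in $(0,1)$ and strictly increases in $\ell$ and in $r_i$. This proves the K-means inequalities. The Bayes inequalities are immediate.

(c) Put $\gamma=\lambda-\sigma_d^2$ and $\Gamma_j=\sigma_d^2-\sigma_j^2$. Then
$$\frac1\kappa=\sum_j\frac{\delta_j^2}{\gamma+\Gamma_j},\qquad \beta_i^K=\frac{\delta_i}{\delta_d}\,\frac{\gamma}{\gamma+\Gamma_i}. \tag{4.2}$$
Part (a) and Proposition 4 give $\tilde\kappa<\kappa$, and (4.1) gives $\tilde\Gamma_j\ge\Gamma_j$. Hence $\tilde\gamma<\gamma$ and $\tilde\beta_i^K<\beta_i^K$. ∎

### 4.2. Necessary and sufficient conditions in the bivariate case

For $d=2$ we drop the subscripts on slopes and elongations. Below, $\delta$ ranges over vectors with $\delta_1,\delta_2>0$.

**Theorem 2.** *Consider the bivariate normal model with fixed proportions. Let $\Sigma\ne\tilde\Sigma$ be diagonal, with $\sigma_1<\sigma_2$ and $\tilde\sigma_1<\tilde\sigma_2$.*

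*(a) Suppose $\tilde\varsigma>\varsigma$, so that the Bayes slope increases. Then $\tilde\beta^K<\beta^K$ for every $\delta$ if and only if $\tilde\sigma_1\ge\sigma_1$. If $\tilde\sigma_1<\sigma_1$, both slopes strictly increase for some $\delta$.*

*(b) Suppose $\eta_1\eta_2\ge1/6$. Then $\tilde\beta^K<\beta^K$ for every $\delta$ if and only if $0\le\Delta_1\le\Delta_2$.*

*(c) Suppose $\eta_1\eta_2<1/6$. Then the criterion in (b) fails: whenever $\Delta_1=\Delta_2>0$, we have $\tilde\beta^K>\beta^K$ for some $\delta$.*

**Proof.** Sufficiency in (a) and (b) follows from parts (b) and (c) of Theorem 1, respectively. For the rest, let $\delta=tn$, where $n$ is a unit vector with positive coordinates. Write $\Gamma=\sigma_2^2-\sigma_1^2$. By (4.2), $\kappa\delta_2^2\le\gamma\le\kappa t^2$.

First let $t\to\infty$. Then $h>\delta_2/\sigma_2\to\infty$, so $\gamma\to\infty$ and $u\to n$. Hence $H\sim t^2/(n^\top\Sigma n)$, and Proposition 3 gives
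$$\log\Big(1-\frac{\delta_2}{\delta_1}\beta^K\Big)=\log\frac{\Gamma}{\gamma+\Gamma}\sim-\frac{t^2}{2\,n^\top\Sigma n}.$$
If $\Delta_1<0$, choose $n$ so close to $e_1$ that $n^\top\tilde\Sigma n<n^\top\Sigma n$. Then $\tilde\beta^K>\beta^K$ for large $t$. This completes (a), and shows that $\Delta_1\ge0$ is necessary in (b).

Next let $t\to0$. Then $h\to0$, $\kappa\to b$ and $\gamma\to0$. By (4.2),
$$\gamma\sim b\delta_2^2,\qquad \beta^K\sim b\delta_1\delta_2/\Gamma,\qquad H\sim\delta_2^2/\sigma_2^2 .$$
If $\Delta_2<\Delta_1$, then $\tilde\Gamma<\Gamma$, so $\tilde\beta^K>\beta^K$ for small $t$. This completes (b).

In (c) we have $\tilde\Gamma=\Gamma$. Proposition 3 gives, as $t\to0$,
$$\tilde\kappa-\kappa\sim\frac{b(1-3\varepsilon^2)}3\,\delta_2^2\,(\tilde\sigma_2^{-2}-\sigma_2^{-2})>0 .$$
By (4.2), $\tilde\gamma>\gamma$ and $\tilde\beta^K>\beta^K$ for small $t$. ∎

For example, elongation at constant determinant or constant trace shrinks $\sigma_1$. For some means it therefore turns the two lines in the same direction.

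### 4.3. Means separated along a principal axis

We now drop (2.2). Let $\delta=\delta_1e_1$ with $\delta_1>0$, and let the $\sigma_i$ be in any order. Define
$$\sigma_*=\max_{i\ge2}\sigma_i,\qquad \sigma_{\rm crit}^2=\frac\pi2\,\sigma_1^2\,f(\delta_1^2/\sigma_1^2).$$
Let $\mathcal V$ be the span of those $e_i$, $i\ge2$, with $\sigma_i=\sigma_*$.

**Theorem 3.** *Consider the normal model in this configuration.*

*(a) Let $\eta_1\eta_2\ge1/6$. The unit normals of the K-means rules are exactly $\pm e_1$ if $\sigma_*<\sigma_{\rm crit}$, and exactly the unit vectors of $\mathcal V$ if $\sigma_*>\sigma_{\rm crit}$. At equality both kinds occur, and no others.*

*(b) Let $\eta_1\eta_2<1/6$. For every sufficiently small $\delta_1/\sigma_1$, there is an open interval of values of $\sigma_*$ containing $\sigma_{\rm crit}$ on which every K-means normal satisfies $0<u_1^2<1$.*

**Proof.** Put $H_1=\delta_1^2/\sigma_1^2$ and $\alpha=u_1^2\sigma_1^2/\omega(u)^2$. Then $h(u)^2=\alpha H_1$. Since $f(0)=2/\pi$,
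$$\omega^2\{\alpha f(H_1)+(1-\alpha)f(0)\}=\frac2\pi\Big(u_1^2\sigma_{\rm crit}^2+\sum_{i\ge2}u_i^2\sigma_i^2\Big). \tag{4.3}$$
In case (a), Proposition 4 shows that the objective $\omega^2f(\alpha H_1)$ is at most (4.3), with equality exactly when $u_1^2\in\{0,1\}$. Maximizing over $u$ proves (a).

In case (b), Proposition 3 gives $f(H_1/2)>\{f(0)+f(H_1)\}/2$ for small $H_1$. Take $\sigma_*=\sigma_{\rm crit}$, and choose $u$ in the span of $e_1$ and $\mathcal V$ with $\alpha=1/2$. Its objective exceeds $2\sigma_{\rm crit}^2/\pi$, which is the best value with $u_1^2\in\{0,1\}$. The strict comparison persists for nearby $\sigma_*$. ∎

For equal proportions, Proposition 2 gives $c=0$, so the boundary passes through $\mu$ and
$$\sigma_{\rm crit}=\sqrt{\pi/2}\;E|\delta_1+\sigma_1Z_1| .$$
Chakravarti et al. (2019) take $\sigma_1,\sigma_2>\sigma_i$ for $i\ge3$, so that $\sigma_*=\sigma_2$. Their condition (7) for a split along $e_1$ is $\sigma_2^2<\sigma_1^2+\delta_1^2$. It implies $\sigma_2<\sigma_{\rm crit}$, because strict convexity gives $f(H)>(2/\pi)(1+H)$. Their condition (9) for a split along $e_2$ requires $\sigma_2^2$ to exceed both $\sigma_{\rm crit}^2$ and a second quantity. Theorem 3(a) therefore proves their conjecture and decides all the remaining cases.

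## 5. Classification performance

In the normal model, assign $L=1$ to the cluster $\{Y>c\}$. The misclassification rate of the K-means rule is then $(1-U)/2$. The next result gives a population counterpart of the poor performance that Qiu (2010) observed by simulation.

**Proposition 5.** *Assume the normal model with any proportions, and (2.2). Every nonzero change satisfying (4.1) strictly increases the K-means misclassification rate. If $\sigma_d\to\infty$ with the other parameters fixed, this rate tends to $1/2$, while the Bayes rate is always at most*
$$\Phi\Big(-\Big\{\sum_{i<d}\delta_i^2/\sigma_i^2\Big\}^{1/2}\Big).$$

**Proof.** Choose any optimal cut $c(h)$ for each $h>0$. By Theorem 1(a), the first assertion follows if $U$ strictly increases with $h$. For $\varepsilon=0$ this holds because $U=G'(h)$.

Let $\varepsilon>0$ and put $a=h-c$. At an optimal cut we have $S>0$, $R\le1$ and $T\ge\varepsilon$, so
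$$\frac{\partial^2\Psi(h,h-a)}{\partial h\,\partial a}=2SN+2(1-S^2)\{1-\varepsilon-R(1-T)\}>0. \tag{5.1}$$

At fixed $h$, the ratio $x/y=hbJ/C$ strictly decreases in $c\ge0$, because $\cosh(kr)/\cosh k$ decreases in $k$ and $\tanh k$ increases. As $h\downarrow h_0$, every limit point of $c(h)$ is optimal at $h_0$. By (3.3), it has the largest $x/y$ among those optimal cuts. Hence $c(h)$ tends to the smallest optimal cut $c_0$.

Inequality (5.1) holds near $(h_0,h_0-c_0)$. Adding the optimality inequalities at $h$ and $h_0$ then gives $a(h)\ge h_0-c_0\ge a(h_0)$ for $h$ slightly above $h_0$. The same argument with the largest optimal cut gives $a(h)\le a(h_0)$ for $h$ slightly below $h_0$. Since this holds at every $h_0$, the function $a(h)$ is nondecreasing.

Now $U=\eta_1G'(a)+\eta_2G'(2h-a)$ strictly increases in $h$ at fixed $a$. Its derivative in $a$ is $MT\ge0$ for $a\le h$. This proves the first assertion.

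As $\sigma_d\to\infty$, the maximum in (3.1) diverges, as the choice $u=e_d$ shows. The factor $f(h^2)$ stays bounded because $h\le|\delta|/\sigma_1$. So $\omega\to\infty$, $h\to0$ and $U\to0$. The stated bound on the Bayes rate is the error of the midpoint discriminant based on the first $d-1$ coordinates. ∎

## 6. Discussion

The Bayes normal $\Sigma^{-1}\delta$ discounts directions of large variance, whereas the K-means normal $(\lambda I-\Sigma)^{-1}\delta$ favors them. Theorem 1 shows that stretching the long axis widens this disagreement, and that neither normality nor equal proportions is needed. Shrinking the short axis acts differently. It can make the components so well separated that the K-means normal returns toward $\delta$. A comparison of the two methods should therefore report how the elongation was produced.

All results concern the global population optimum with two clusters. They do not describe local optima of the iterative algorithm, finite-sample behavior or unequal covariance matrices. For $\eta_1\eta_2<1/6$, Theorem 2(a) settles all bivariate changes that increase the elongation, but we have not found the criterion that replaces Theorem 2(b) for general changes of the variances.

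## Appendix. Proof of sufficiency in Proposition 4

Assume $\varepsilon^2\le1/3$, so that $b\ge2/3\ge2\varepsilon^2$.

**Claim.** If $H>0$ and $f(H)>\frac58(1+bH)$, then near $H$ the function $f$ has a smooth minorant that touches it at $H$ and has positive second derivative there.

The claim implies strict convexity as follows. We have $f(0)=2/\pi>5/8$. Let $[0,H^*)$ be the maximal interval on which $f(H)>\frac58(1+bH)$. By the claim, $f$ minus an affine function has no local maximum in $(0,H^*)$. So $f$ is strictly convex on $[0,H^*)$. Proposition 3 then gives $f(H)\ge(2/\pi)(1+bH)$ there, and continuity forces $H^*=\infty$.

We prove the claim in three steps.

**Step 1: a minorant.** Fix an optimal cut $c$ at $h=\sqrt H$. For a constant $\nu$ to be chosen, let
$$\psi(r)=\Psi(r,\,c+\nu(r-h)).$$
Then $\psi(r)\le f(r^2)$, with equality at $r=h$. The second derivative of $\psi$ with respect to $r^2$ at that point has the sign of $\psi''(h)-\psi'(h)/h$.

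Using $\varepsilon h-c=SD$, we find
$$(1-S^2)D=hN+M=M(1+\kappa H),\qquad \psi'(h)=2DN,$$
$$\tfrac12\psi''(h)=\{N+(\varepsilon-\nu)S\}^2-(\varepsilon-\nu)^2+DM(1-2\nu T+\nu^2).$$
Write $\varepsilon-\nu=SN/(1-S^2)+t$, and put $z=C/J=b/\kappa$ and $W=z+bH$. Completing the square gives
$$\frac{\psi''(h)-\psi'(h)/h}{2DM}=1-T^2+(T-\nu)^2-\frac{t^2}R-\frac bW. \tag{A.1}$$

Since $D^2\ge f(H)$, the hypothesis of the claim gives
$$1\ge R=\frac{D^2}{1+\kappa H}>R_0:=\frac58\,\frac{(1+bH)z}{W}.$$
Let $\rho=R_0/(1-R_0)$ and choose $t=\rho(T-\varepsilon)\ge0$. Because $SN\ge0$, we have $T-\nu\ge(1+\rho)(T-\varepsilon)$. So the right side of (A.1) is at least
$$1-T^2+(1+\rho)(T-\varepsilon)^2-b/W .$$

Put $\tau=\tanh k$ and $s=\varepsilon\tau$. From $1-T^2=b/C^2$ and $T-\varepsilon=b\sinh k/C$,
$$1-T^2+(1+\rho)(T-\varepsilon)^2=b\,\frac{1-s^2+\rho b\tau^2}{(1+s)^2}.$$
Since $b\tau^2\ge2s^2$, it suffices to prove
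$$W(1-s^2)+2\rho Ws^2>(1+s)^2. \tag{A.2}$$

**Step 2: bounds on $W$ and $\rho$.** Let $q=H/3$. Then $bH\ge2q$ and $0\le s<3/5$. By (3.5), also $s\le\varepsilon k\le\varepsilon^2H\le q$.

If $q\ge2$, then $W>4$, and (A.2) follows from
$$4(1-s^2)-(1+s)^2=(1+s)(3-5s)>0 .$$
Assume from now on that $q<2$, and put $p=(1-q/3)^3$.

Chebyshev's integral inequality for oppositely ordered functions gives
$$J\le\frac{\sinh k}k\int_0^1e^{H(1-r^2)/2}dr=\frac{\sinh k}k\sum_{j\ge0}\frac{H^j}{(2j+1)!!}<\frac{\sinh k}{k\,p},$$
with ratios at $k=0$ read as limits. For the last step, the successive coefficient ratios of the series are $1/(2j+3)$. Those of $1/p=(1-H/9)^{-3}$ are $(j+3)/\{9(j+1)\}$, which are equal to them for $j=0$ and larger for $j\ge1$.

Moreover,
$$\frac k\tau=\sum_{j\ge0}\frac{\tau^{2j}}{2j+1}\ge\sum_{j\ge0}\Big(\frac{\tau^2}3\Big)^j\ge\frac1{1-s^2}.$$
Since $C=(1+s)\cosh k$, we obtain
$$z>\frac p{1-s},\qquad W>2q+\frac p{1-s}. \tag{A.3}$$

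The quantity $R_0$ increases with $z$, and $z>p$ with $p\le1$. Hence $R_0\ge5p/8$, and
$$2\rho W=\frac54\,\frac{(1+bH)z}{1-R_0}\ge\frac54\,\frac{(1+2q)p}{(1-5p/8)(1-s)}\ge\frac54\,\frac{2-q}{1-s}. \tag{A.4}$$
The last inequality is equivalent to $p(18+11q)\ge8(2-q)$. This holds on $[0,2]$ because
$$108\{p(18+11q)-8(2-q)\}=q(2q-3)^2(48-11q)+27(5q^2-12q+8),$$
and the final quadratic has negative discriminant.

**Step 3: conclusion.** By (A.3) and (A.4), the left side of (A.2) minus the right side strictly exceeds
$$Q=2q(1-s^2)+(1+s)p+\frac54\,\frac{(2-q)s^2}{1-s}-(1+s)^2 .$$
The function $p$ is convex on $[0,2]$. Its tangents at $q=0$ and $q=3/2$ give $p\ge1-q$ and $p\ge(2-q)/4$.

Use the first bound on $[s,2/3]$ and the second on $[2/3,2]$. For fixed $s$, the resulting lower bound for $Q$ is affine in $q$ on each interval. Its values at $q=s$, $2/3$ and $2$ are
$$\frac{s^2(2-5s+8s^2)}{4(1-s)},\qquad \frac{7s(s-\frac12)^2+(10s^2-\frac{35}4s+2)}{3(1-s)},\qquad (1+s)(3-5s).$$
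The quadratics $2-5s+8s^2$ and $10s^2-\frac{35}4s+2$ have negative discriminants, so all three values are nonnegative. Hence $Q\ge0$. This proves (A.2) and the claim. ∎
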